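# Online Tracking Against Hidden Exosystems: A Fourth-Root Law for the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to powers of $\log p$, the price of not knowing an exosystem of order $p$ in online control with convex costs and adversarial disturbances. The benchmark is the best feedback-plus-feedforward controller in hindsight, driven by any such exosystem with bounded feedforward signal. No measurement of the exosystem is assumed. Counting the unknown frequencies suggests a regret of order $\sqrt{pT\log T}$. It is shown that, for a known plant, the minimax regret is instead
$$\sqrt{pT}+p^{1/4}\sqrt{T\log T}.$$
The reason is arithmetic: a bound on the peak of a signal forces short integer relations among its significant frequencies, and only about $\sqrt p$ of them remain free. More generally, the number of free frequencies is about $\sqrt p$ times the allowed crest factor. A polynomial-time controller is also given. Its regret is $\mathcal O(\sqrt{pT\log T})$ for a known plant, with an additional $\mathcal O(T^{2/3}\log T)$ for an unknown one.

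## 1 Introduction

A classical tracking controller has the form $u_k=K_{fb}x_k+K_{ff}z_k$, where $z_k$ is the state of the exosystem that generates the reference. Yaghmaie & Modares (2023) use such controllers as a regret benchmark and obtain $\mathcal O(\sqrt T)$ regret for a known plant. Niknejad et al. (2024) obtain $\mathcal O(T^{2/3})$ for an unknown plant. These results assume that: 1) the reference is measured exactly; 2) the exosystem is detectable from it; and 3) its signals are bounded.

The first two assumptions let a short window of reference values stand in for $z_k$. They fail when the reference is corrupted, or when the exosystem acts only through the costs or the disturbances. This paper keeps only the third assumption and asks what it costs to compete with *every* exosystem of order $p$.

If the exosystem matrix is known, the worst-case cost is of order $\sqrt{pT}$. If it is not, there can be $p/2$ unknown frequencies, each to be located among about $T$ distinguishable values, which suggests $\sqrt{pT\log T}$. This count overlooks the third assumption. Sinusoids with unrelated frequencies eventually align, so their amplitudes must be small. To have many significant frequencies and a small peak, an exosystem must spend most of its states on combination tones of a few of them.

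Theorem 1 makes this precise: for fixed $p$ and large $T$, the coefficient of $\sqrt{T\log T}$ in the minimax regret lies between $cp^{1/4}$ and $Cp^{1/4}\log p$. Theorem 2 shows how the naive count returns as the crest factor, the ratio of peak to root-mean-square value, is allowed to grow. Theorem 3 gives an efficient controller. For an unknown plant, it retains the rate $T^{2/3}$ up to a logarithm for all $p\le T^{1/3}$, without measuring the reference.

## 2 Related works

**Online tracking:** The memory-augmented policies in the two papers above extend the disturbance-action policies of Agarwal et al. (2019). They output zero when the disturbance and the measured reference vanish, so they cannot imitate a hidden feedforward term. Minasyan et al. (2021) allow feedforward terms from a known basis. Tsiamis et al. (2024) track measured autoregressive targets under quadratic costs.

**General policy classes:** For a known plant, Xu (2026) obtains $\mathcal O(\sqrt{T\log N})$ regret against $N$ policies. A grid of $T^{\Theta(p)}$ frequencies and amplitudes then gives $\sqrt{pT\log T}$, which Theorem 1 shows to be suboptimal. Our reduction uses minimax duality, as in Abernethy et al. (2009) and Bhatia & Sridharan (2020).

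**Signals with an unknown recurrence:** Ostrovskii (2024) shows that denoising a recurrence of order $p$ is nearly as easy as denoising a $p$-sparse vector. Without a peak bound, the complexity $p\log(T/p)$ is unavoidable there. His reproducing filter is used in Lemma 8.

**Large Fourier coefficients:** Their additive structure was studied by Chang (2002) and Shkredov (2008). For fully dissociated sets, Lemma 5 is essentially a bound of Sanders (2007), which uses a Riesz-product device going back to Méla (1982). Here it is extended to sets that are free only of *short* relations, which makes it possible to count spectra (Lemma 6). The closest analogue of the $\sqrt p$ phenomenon is the theorem of Sanyal (2019) that a Boolean function with $q$ Fourier terms has Fourier dimension $\mathcal O(\sqrt q\log q)$. Our lower bound adapts the address function, which nearly attains that bound.

## 3 Tracking Problem with a Hidden Exosystem

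*Notations and preliminaries:* Signals vanish for $k\le0$, and a causal filter acts by $(Gv)_k=\sum_{i\ge0}G_iv_{k-i}$. The positive constants $c,C$ may change from line to line and depend only on $n,m,\kappa,\gamma,\kappa_w,\kappa_f,G_c$, defined below. In Appendices B and C they are absolute. Let $\ell=\log(2p)$. With independent uniform signs $\epsilon_k$, the *width* of a set $\mathcal A$ of real sequences is
$$W(\mathcal A)=\mathbb E\sup_{s\in\mathcal A}\sum_k\epsilon_ks_k .$$
It is subadditive under sums of sets. By the contraction principle, it does not increase when coordinates are multiplied by fixed numbers in $[-1,1]$.

### 3.1 Plant and exosystem

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_1=0,\qquad z_{k+1}=Sz_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z_k\in\mathbb R^p$. At time $k$, the learner observes $x_k$, applies $u_k$, and then receives the cost function $c_k$. A reference, if there is one, enters only through $c_k$.

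**Definition 1** *For $\kappa\ge1$ and $\gamma\in(0,1)$, a gain $K$ is $(\kappa,\gamma)$-stable if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa^2(1-\gamma)^t$ for all $t\ge0$.*

**Definition 2** *A real sequence $s_{1:T}$ has order at most $p$ if there are reals $a_i$ with $s_k=\sum_{i=1}^pa_is_{k-i}$ for $p<k\le T$. For $0<\sigma\le1$, the set $\mathcal S_T(p,\sigma)$ consists of such sequences with $\max_k|s_k|\le1$ and $\sum_ks_k^2\le\sigma^2T$.*

By the Cayley–Hamilton theorem and the companion form, the sequences of order at most $p$ are exactly the scalar outputs of $p$-dimensional exosystems.

### 3.2 Performance index

**Definition 3** *The class $\Pi(p,\sigma)$ consists of the policies $u_k=K_{fb}x_k+K_{ff}z_k$, where $K_{fb}$ is $(\kappa,\gamma)$-stable and $S,z_1,K_{ff}$ are arbitrary subject to*
$$\max_{k\le T}\|K_{ff}z_k\|\le\kappa_f,\qquad \sum_{k\le T}\|K_{ff}z_k\|^2\le\sigma^2\kappa_f^2T .$$
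*The regret is*
$$\mathrm{Regret}=\sum_{k=1}^Tc_k(x_k,u_k)-\inf_{\pi\in\Pi(p,\sigma)}\sum_{k=1}^Tc_k(x_k^\pi,u_k^\pi).$$

The ratio $1/\sigma$ of the two amplitude limits is the allowed crest factor. For $\sigma=1$, only the peak is constrained.

### 3.3 Assumptions and problem statement

**Assumption 1 (plant)** *$\|B\|\le\kappa$, and a $(\kappa,\gamma)$-stable gain $K$ is known.*

**Assumption 2 (disturbance)** *The disturbances are fixed in advance, and $\|w_k\|\le\kappa_w$.*

**Assumption 3 (cost function)** *The costs are fixed in advance and convex. For every $D\ge1$, their subgradients have norm at most $G_cD$ on the ball $\|(x,u)\|\le D$.*

The learner knows $T,p,\sigma$ and the constants above.

**Problem 1** *For known $(A,B)$, determine $\mathrm{Regret}^*_T(p,\sigma)$, the infimum over randomized algorithms of the worst-case expected regret.*

## 4 Online tracking algorithm

### 4.1 The policy and its linearized cost

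Write $u_k=Kx_k+v_k$. Then $x=x^0+Gv$, where $G_0=0$, $G_i=(A+BK)^{i-1}B$, and $x^0$ is the trajectory for $v=0$. The filter from $v$ to $(x,u)$ is $\mathcal G=(G,\,KG+I)$.

Given an estimate $\hat G$, define $\hat{\mathcal G}$ in the same way. Let $\hat x_k$ be the projection of $x_k-(\hat Gv)_k$ onto the ball of radius $\kappa^2\kappa_w/\gamma$, which contains $x_k^0$. The policy is
$$u_k=Kx_k+\sum_{t=0}^{k-1}(1-\gamma)^tM_k^{[t]}\hat x_{k-t}+C_0b_k,\qquad \|M_k^{[t]}\|_F\le C_0,\quad b_k\in[-1,1]^m,\tag{2}$$
where $C_0$ is the constant of Lemma 3. The middle term follows Simchowitz et al. (2020).

Let $g_k$ be a subgradient of $c_k$ at $(x_k,u_k)$, and let $T_0$ be the length of the identification stage. The parameters are learned on the linear cost
$$\mathcal L(v)=\sum_{k>T_0}\langle g_k,(\hat{\mathcal G}v)_k\rangle .$$
By linearity, each lag $t$ and each coordinate of $b$ can have its own learner.

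The times $2,\dots,T-1$ are partitioned into *blocks*. In the first half of the horizon, the blocks are the nonempty sets $(2^j,2^{j+1}]\cap[1,T/2]$, $j\ge0$. The remaining times are cut in the same way, counting backward from $T$. There are at most two blocks with index $j$, each of length at most $2^j\le T$. Every block is the middle third of an interval inside $[1,T]$.

### 4.2 The overall algorithm

---

**Algorithm 1** Tracking against a hidden exosystem

1. **Stage 1: Identification.** If $(A,B)$ is known, set $T_0=0$ and $\hat G=G$. Otherwise, set $T_0=\lceil T^{2/3}\log T\rceil$ and $H=\lceil\gamma^{-1}\log T\rceil$. Apply independent uniform $v_k=\eta_k\in\{\pm1\}^m$ for $k\le T_0$, and set
$$\hat G_i=\frac1{T_0-H}\sum_{k\le T_0-H}x_{k+i}\eta_k^{\top}\quad(1\le i\le H),\qquad \hat G_i=0\ \text{ otherwise}.$$
2. **Stage 2: Tracking.** Run the learners below through the first $T_0$ rounds with zero gradients. For $k>T_0$, apply equation 2 and pass $g_k$ to them.
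3. **Feedback.** Learn each $M^{[t]}$ by Lemma 1 on the Frobenius ball of radius $C_0$, with $\Psi(M)=\frac12\|M\|_F^2$ and $X_kM=M\hat x_{k-t}$.
4. **Feedforward.** Learn each coordinate of $b$ by one of two options.
   - *Minimax:* use Lemma 2 with $\mathcal A=\mathcal S_T(p+n,\sigma)$.
   - *Fourier:* set $b_1=b_T=0$ and use Lemma 1 on each block $I$. Put $N=3|I|$. The parameter $\theta$ is a probability vector on the $4N$ signals $\pm\cos(2\pi\omega k/N)$ and $\pm\sin(2\pi\omega k/N)$, $0\le\omega<N$. The output $X_k\theta$ is $\sqrt{6(p+n)}$ times their $\theta$-average. Constrain $|X_k\theta|\le1$ on $I$, and let $\Psi$ be the negative entropy.

---

Stage 1 uses the binary probing of Hazan et al. (2020). The Fourier option solves explicit convex programs of size polynomial in $T$. The Minimax option solves a finite game of exponential size.

### 4.3 Regret analysis

Throughout, Assumptions 1–3 hold and $2\le p\le T$.

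**Theorem 1 (fourth-root law)** *For every known plant,*
$$c\Big(\sqrt{pT}+p^{1/4}\sqrt{T\log T}\Big)\le \mathrm{Regret}_T^*(p,1)\le C\Big(\ell^4\sqrt{pT}+\ell\,p^{1/4}\sqrt{T\log T}\Big).$$

**Theorem 2 (crest factor)** *For $p^{-1/2}\le\sigma\le1$, put $\nu=\sqrt p/\sigma$ and*
$$\mathcal R=\sigma\sqrt{T\min\{p\log T,\ \nu^2+\nu\log T\}} .$$
*For every known plant, $c\,\ell^{-1/2}\mathcal R\le\mathrm{Regret}_T^*(p,\sigma)\le C\ell^4\mathcal R$.*

Thus, over long horizons, the learner pays for about $\nu$ unknown frequencies. This number rises from $\sqrt p$ to $p$ as the crest factor rises from $1$ to $\sqrt p$.

**Theorem 3 (polynomial time)** *With the Fourier option and a known plant, Algorithm 1 has $\mathrm{Regret}\le C\sqrt{pT\log T}$. With an unknown plant, with probability at least $1-1/T$,*
$$\mathrm{Regret}\le C\big(T^{2/3}\log T+\sqrt{pT\log T}\big).$$

*Proof of Theorems 1–3:* We start with the upper bounds. The input $v_k$ is bounded by construction, so $x_k,u_k,g_k$ are bounded by $C$. We may therefore assume that $T$ exceeds a constant.

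Let $\varepsilon=\sum_i\|G_i-\hat G_i\|$, so that $\|\hat x_k-x_k^0\|\le C\varepsilon$. The bound
$$\sum_i(i+1)\|\hat{\mathcal G}_i\|\le C\tag{3}$$
holds for a known plant, and on the event of Lemma 4 for an unknown one.

Fix $\pi\in\Pi(p,\sigma)$, and take $v^\pi,M_*^{[t]},s$ from Lemma 3. By convexity, the excess cost over $\pi$ is at most
$$\sum_k\langle g_k,(\mathcal G(v-v^\pi))_k\rangle\le C(T_0+\varepsilon T)+\underbrace{\sum_t(1-\gamma)^t\mathcal L\Big(\big((M_k^{[t]}-M_*^{[t]})\hat x_{k-t}\big)_k\Big)}_{R_1}+\underbrace{C_0\,\mathcal L(b-s)}_{R_2}.$$
The first term pays for Stage 1 and for replacing $\mathcal G,x^0$ by $\hat{\mathcal G},\hat x$. Lemma 1 gives $R_1\le C\sqrt T$.

With the Fourier option, Lemma 8(a) shows that on each block every coordinate of $s$ equals $X_k\theta$ for a feasible $\theta$. Lemma 1 then gives
$$R_2\le C+C\sum_I\sqrt{p|I|\log T}\le C\sqrt{pT\log T}.$$
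Together with Lemma 4, this proves Theorem 3.

With the Minimax option and a known plant, Lemma 2 bounds $R_2$ and gives the second inequality in
$$c\,W(\mathcal S_T(p,\sigma))\le\mathrm{Regret}_T^*(p,\sigma)\le C\,W(\mathcal S_T(p+n,\sigma))+C\sqrt T.\tag{4}$$

For the first inequality, let $e_1$ be the first unit vector, and take $w=0$ and
$$c_k(x,u)=-G_c(1+\kappa^2)^{-1/2}\,\epsilon_k\,e_1^\top(u-Kx).$$
Every algorithm has expected cost zero. The benchmark contains $u_k=Kx_k+\kappa_fs_ke_1$ for every $s\in\mathcal S_T(p,\sigma)$, which proves the inequality.

Lemmas 9 and 11 bound the widths in equation 4. Theorem 1 is the case $\sigma=1$. Theorem 2 follows because $\log(2/\sigma)\le\ell$ and $\mathcal R$ is within a constant factor of
$$\sqrt T\min\Big\{\sigma\sqrt{p\log T},\ \sqrt p+\sigma^{1/2}p^{1/4}\sqrt{\log T}\Big\}.\qquad\blacksquare$$

## 5 Examples

**A tracking cost.** Let $x_{k+1}=u_k$ and $c_k=|x_k-r_k|$, with independent uniform signs $r_k$. Every algorithm pays at least $1$ per step in expectation, while the input $u_k=s_k\in[-1,1]$ pays $1-r_{k+1}s_k$. The lower bound therefore also holds for an ordinary tracking error.

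**A known exosystem matrix.** Suppose that $S$ is known. Each coordinate of each delayed copy of $K_{ff}z_k$ lies in a known subspace of dimension at most $p$, so these sequences have width at most $\kappa_f\sqrt{pT}$. The signal $s$ in Lemma 3 is a geometrically weighted sum of such copies, so Lemma 2 gives regret $\mathcal O(\sqrt{pT})$. The second term in Theorem 1 is thus the price of not knowing $S$.

**The convex relaxation.** Fix $p$ and let $T$ be large. Apply Lemma 10 with $T'=T$, $Q=\lceil\sqrt T\rceil$ and $h=\lceil2p\log4T\rceil$, and scale by $\sqrt p/h$. The resulting signals have peak at most $1$ and amplitudes summing to $\sqrt p$, yet their width is at least $c\sqrt{pT\log T}$. The two constraints used by the Fourier option are therefore too weak to yield the fourth root.

## 6 Conclusion

For a known plant, the price of a hidden bounded exosystem has been determined up to powers of $\log p$, uniformly in the horizon. The boundedness assumption reduces the number of frequencies to be learned from order $p$ to about $\sqrt p$. It remains open whether the factors of $\log p$ can be removed, and whether the fourth-root rate can be attained in polynomial time. For an unknown plant, only an upper bound is claimed.

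## A Results related to Algorithm 1

- Lemmas 1 and 2 analyze the learners, assuming equation 3 and $\|g_k\|\le C$. Here $g_k$ is read as zero for $k\le T_0$.
- Lemma 3 rewrites the benchmark in the form of equation 2.
- Lemma 4 bounds the identification error.

**Lemma 1** (cf. Anava et al., 2015) *Let $\Psi$ be $1$-strongly convex with respect to some norm on a compact convex set $\Theta$, with range at most $D^2$. Let $X_k$ be linear maps, known at time $k$, of norm at most $\xi$ for $k\in I$ and zero otherwise. There is a rule for choosing $\theta_k\in\Theta$ such that, for all $\theta\in\Theta$,*
$$\mathcal L\big((X_k(\theta_k-\theta))_k\big)\le C\xi D\sqrt{|I|}.$$

*Proof.* Put $l_k(\theta)=\langle g_k,\sum_i\hat{\mathcal G}_iX_{k-i}\theta\rangle$. Then $\|l_k\|_*\le C\xi$ and $\sum_k\|l_k\|_*\le C\xi|I|$. Let $\theta_k$ minimize $\Psi+\alpha\sum_{j<k}l_j$ over $\Theta$. The standard bounds for this rule (Shalev-Shwartz, 2012) are
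$$\|\theta_{k+1}-\theta_k\|\le\alpha\|l_k\|_*,\qquad \sum_kl_k(\theta_k-\theta)\le D^2/\alpha+\alpha\sum_k\|l_k\|_*^2 .$$
The difference between $\mathcal L((X_k\theta_k)_k)$ and $\sum_kl_k(\theta_k)$ is at most
$$C\xi\sum_{j\in I}\sum_{i\le T-j}\|\hat{\mathcal G}_i\|\,\|\theta_{j+i}-\theta_j\|\le C\alpha\xi^2|I|.$$
Take $\alpha=D/(\xi\sqrt{|I|})$. $\blacksquare$

**Lemma 2** *Restrict $\mathcal L$ to one input coordinate. For any $\mathcal A\subset[-1,1]^T$, there is a deterministic rule for choosing $b_k\in[-1,1]$ such that $\sup_{s\in\mathcal A}\mathcal L(b-s)\le CW(\mathcal A)+1$.*

*Proof.* Write $\mathcal L(b)=\sum_ja_jb_j$ with $a_j=\sum_{i=0}^{T-j}h_{j+i,i}$. Here $h_{k,i}$ is a coordinate of $\hat{\mathcal G}_i^\top g_k$. It is revealed after round $k$, and $|h_{k,i}|\le\beta_i:=C\|\hat{\mathcal G}_i\|$.

Round each $h_{k,i}$ toward zero to a multiple of $1/(2T^2)$. This changes the regret by at most $1$ and leaves finitely many arrays $h$. The deterministic rules now form a finite-dimensional cube, on which the regret is affine. By the minimax theorem, it suffices to bound the expected regret when $h$ has an arbitrary known distribution.

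Let $\mathbb E_k$ denote conditioning on the first $\min\{k,T\}$ rounds, and play $b_j=-\operatorname{sign}(\mathbb E_{j-1}a_j)$. Since $b_j\mathbb E_{j-1}a_j\le s_j\mathbb E_{j-1}a_j$ for all $s\in\mathcal A$, the expected regret is at most
$$\mathbb E\sup_{s\in\mathcal A}\sum_j(\mathbb E_{j-1}a_j-a_j)s_j\le\sum_{i\ge0}\mathbb E\sup_{s\in\mathcal A}\sum_jd_{j,i}s_j,\qquad d_{j,i}=\mathbb E_{j+i-1}a_j-\mathbb E_{j+i}a_j .$$
For fixed $i$, the $d_{j,i}$ are martingale differences bounded by $\bar\beta_i=2\sum_{i'\ge i}\beta_{i'}$.

A centered variable $d\in[-\bar\beta,\bar\beta]$ satisfies $\mathbb E\phi(d)\le\frac12\phi(\bar\beta)+\frac12\phi(-\bar\beta)$ for every convex $\phi$. Applying this conditionally for $j=T,\dots,1$ bounds the $i$th term by $\bar\beta_iW(\mathcal A)$. Finally, $\sum_i\bar\beta_i\le C$ by equation 3. $\blacksquare$

**Lemma 3** *There is a constant $C_0$ such that, for every $\pi\in\Pi(p,\sigma)$,*
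$$v_k^\pi:=u_k^\pi-Kx_k^\pi=\sum_{t\ge0}(1-\gamma)^tM_*^{[t]}x^0_{k-t}+C_0s_k,$$
*where $\|M_*^{[t]}\|_F\le C_0$ and every coordinate of $s$ lies in $\mathcal S_T(p+n,\sigma)$.*

*Proof.* Put $\Delta=K_{fb}-K$, $f_k=K_{ff}z_k$ and $y=x^\pi-x^0$. Then
$$y_{k+1}=(A+BK_{fb})y_k+B(\Delta x_k^0+f_k),\qquad v_k^\pi=\Delta y_k+\Delta x_k^0+f_k.$$
Hence $v^\pi=\mathcal N(\Delta x^0+f)$, where $\mathcal N_0=I$ and $\mathcal N_t=\Delta(A+BK_{fb})^{t-1}B$. In particular, $\|\mathcal N_t\|\le C(1-\gamma)^t$.

Take $M_*^{[t]}=(1-\gamma)^{-t}\mathcal N_t\Delta$ and $s=\mathcal Nf/C_0$. The signal $\mathcal Nf$ is an output of an autonomous system of dimension $p+n$. For $C_0$ large enough, Young's inequality gives the peak and mean-square bounds. $\blacksquare$

**Lemma 4** *For an unknown plant and $T\ge C$, with probability at least $1-1/T$, equation 3 holds and $\varepsilon\le CT^{-1/3}\log T$.*

*Proof.* Since $x^0$ is deterministic, $\mathbb E\hat G_i=G_i$ for $1\le i\le H$. The states are bounded and $\sum_i\|G_i\|\le C$, so changing one $\eta_j$ changes each entry of $\hat G_i$ by at most $C/T_0$. McDiarmid's inequality and a union bound give $\max_{i\le H}\|\hat G_i-G_i\|\le C\sqrt{\log T/T_0}$ with the stated probability. Also, $\sum_{i>H}\|G_i\|\le C/T$. This bounds $\varepsilon$, and equation 3 follows from $H\varepsilon\le C$. $\blacksquare$

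## B Results related to the upper bound on the width

- Lemma 5 shows that unrelated frequencies of a bounded signal carry little total amplitude.
- Lemma 6 counts the possible sets of significant frequencies.
- Lemma 7 bounds the width of bounded sparse trigonometric polynomials.
- Lemmas 8 and 9 transfer this bound to all exosystems, including those with repeated, damped or growing modes.

For $f$ on $\mathbb Z_N$, let $\langle f\rangle$ be its average and $\hat f(\omega)=\langle f\,e^{-2\pi\mathrm i\omega\,\cdot/N}\rangle$. Then $\sum_\omega|\hat f(\omega)|^2=\langle|f|^2\rangle$. For $N\ge3$, the maximal inequality for sub-Gaussian variables gives
$$W\big(\{f\text{ real}:\|\hat f\|_1\le\mu\}\big)\le C\mu\sqrt{N\log N}.\tag{5}$$

For $q\ge4$, let $\mathcal F_N(q,\sigma)$ be the set of $f:\mathbb Z_N\to[-1,1]$ with $\langle f^2\rangle\le\sigma^2$ and at most $q$ nonzero Fourier coefficients. Put $\lambda=\log q$.

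For an integer $L\ge1$, a set $\Lambda\subset\mathbb Z_N$ is called *$L$-independent* if it has no nontrivial relation $\sum_{\omega\in\Lambda}n_\omega\omega=0$ with integers $|n_\omega|\le2$ and $\sum|n_\omega|\le4L$.

**Lemma 5** *If $f\in\mathcal F_N(q,1)$ and $\Lambda$ is $L$-independent, then*
$$\sum_{\omega\in\Lambda}|\hat f(\omega)|\le C\lambda\max\big\{1,\sqrt{|\Lambda|/L}\big\}.$$

*Proof.* Let $d=|\Lambda|\ge1$. For $\omega\in\Lambda$, let $\psi_\omega$ be a unimodular multiple of $e^{-2\pi\mathrm i\omega\,\cdot/N}$ with $\langle f\psi_\omega\rangle=|\hat f(\omega)|$. For $U\subset\Lambda$, put $\psi_U=\prod_{\omega\in U}\psi_\omega$. Define the truncated Riesz product and its correlation with $f$:
$$P_\theta=(1+\theta^2)^{-d}\sum_{|U|,|V|\le L}\theta^{|U|+|V|}\psi_U\overline{\psi_V},\qquad F(\theta)=\langle fP_\theta\rangle .$$
Since $f$ is real, $F'(0)=2\sum_{\omega\in\Lambda}|\hat f(\omega)|$.

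First let $\theta$ be real. The double sum is a squared modulus, so $P_\theta\ge0$. By independence, the $\psi_U$ with $|U|\le L$ are orthonormal, so
$$\langle P_\theta\rangle=(1+\theta^2)^{-d}\sum_{j\le L}\binom dj\theta^{2j}\le1 .$$
Thus $|F(\theta)|\le1$.

Next let $\theta$ be complex, with $|\theta|\le\theta_0:=\frac14\min\{1,\sqrt{L/d}\}$. Cancel the common elements of $U$ and $V$ in each term. By independence, distinct disjoint pairs $(U,V)$ give distinct characters. For such a pair, put $t=|U|+|V|$ and $L'=L-\max\{|U|,|V|\}\ge L-t$. The coefficient of $\psi_U\overline{\psi_V}$ is
$$\frac{\theta^t}{(1+\theta^2)^d}\sum_{j\le L'}\binom{d-t}j\theta^{2j}=\Big(\frac\theta{1+\theta^2}\Big)^t-\frac{\theta^t}{(1+\theta^2)^d}\sum_{j>L'}\binom{d-t}j\theta^{2j}.$$
The first term on the right has modulus at most $1$. The second has modulus at most
$$4^{-t}e^{2d|\theta|^2}\,4^{-L'}(1+4|\theta|^2)^d\le4^{-L}e^{6L/16}\le1 .$$
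Every Fourier coefficient of $P_\theta$ is therefore at most $2$ in modulus, and $|F(\theta)|\le2\|\hat f\|_1\le2\sqrt q$.

By Cauchy's estimate, the Taylor coefficients of $\zeta\mapsto F(\theta_0\zeta)$ are at most $2\sqrt q$ in modulus. Its Taylor polynomial of degree $D=\lceil\log_2(2\sqrt q)\rceil$ is therefore within $1$ of it on $[-\frac12,\frac12]$, and so is bounded by $2$ there. Bernstein's inequality at the midpoint gives $\theta_0|F'(0)|\le4D$, which is the claim. $\blacksquare$

**Lemma 6** *Let $1/(2q)\le\tau\le1/2$ and $\Omega_\tau(f)=\{\omega:\tau<|\hat f(\omega)|\le2\tau\}$. As $f$ ranges over $\mathcal F_N(q,1)$, the number of distinct sets $\Omega_\tau(f)$ is at most*
$$\exp\big(C\lambda^4\tau^{-2}+C\lambda\tau^{-1}\log N\big).$$

*Proof.* Let $J$ be the least integer with $2^J\ge\lambda/\tau$, so that $J\le C\lambda$. Put $\Lambda_{-1}=\Omega_\tau(f)$. For $j=0,\dots,J$, let $\Lambda_j$ be a maximal $2^j$-independent subset of $\Lambda_{j-1}$.

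Lemma 5 gives $\tau|\Lambda_j|\le C\lambda\max\{1,\sqrt{2^{-j}|\Lambda_j|}\}$. Since $2^j\le2\lambda/\tau$, it follows that
$$|\Lambda_j|\le C\lambda^22^{-j}\tau^{-2}.\tag{6}$$
This also holds for $j=-1$, by Parseval's identity. In particular, $|\Lambda_J|\le C\lambda/\tau$, so there are at most $(N+1)^{C\lambda/\tau}$ choices of $\Lambda_J$.

By maximality, for each $\omega\in\Lambda_{j-1}$, either $\omega$ or $2\omega$ is a sum of at most $2^{j+2}$ elements of $\pm\Lambda_j$. Doubling is at most two-to-one on $\mathbb Z_N$, and $|\Lambda_j|\le q$. Given $\Lambda_j$, there are thus at most $3(2q+1)^{2^{j+2}}\le e^{C\lambda2^j}$ candidates for $\omega$.

By equation 6, there are then at most $\exp(C\lambda^3\tau^{-2})$ choices of $\Lambda_{j-1}$. Multiplying over $j=J,\dots,0$ completes the proof. $\blacksquare$

**Lemma 7** *For $N\ge3$,*
$$W(\mathcal F_N(q,\sigma))\le C\sqrt N\Big(\lambda^3\sqrt q+\sigma^{1/2}q^{1/4}\sqrt{\lambda\log N}\Big).$$

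*Proof.* Split the spectrum of $f$ into the sets $\Omega_\tau(f)$, with $\tau=2^{-i}$ and $1\le i\le\lceil\log_2q\rceil$, and a remainder. Each part is symmetric and so defines a real function. The coefficients in the remainder are at most $1/q$ in modulus. Their moduli sum to at most $\min\{1,\sigma\sqrt q\}\le\sigma^{1/2}q^{1/4}$, so equation 5 covers this part.

For the other parts, replace the signs $\epsilon_k$ by standard Gaussians $\xi_k$. By Jensen's inequality, this gives an upper bound up to the factor $\sqrt{\pi/2}$. With $Z_\omega=N^{-1/2}\sum_k\xi_ke^{2\pi\mathrm i\omega k/N}$,
$$\sum_k\xi_kf(k)=\sqrt N\sum_\omega\hat f(\omega)Z_\omega .$$

For a fixed set $\Omega$, the norm $\|Z_\Omega\|_2$ is $1$-Lipschitz in $\xi$ and has mean at most $\sqrt{|\Omega|}$. Also, $|\Omega_\tau(f)|\le q_\tau:=\min\{q,\sigma^2\tau^{-2}\}$. Gaussian concentration and Lemma 6 give
$$\mathbb E\sup_f\|Z_{\Omega_\tau(f)}\|_2\le C\Big(\lambda^2\tau^{-1}+\sqrt{\lambda\tau^{-1}\log N}\Big).$$
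The coefficients on $\Omega_\tau(f)$ have Euclidean norm at most $2\tau\sqrt{q_\tau}$. This part therefore contributes at most
$$C\sqrt N\Big(\lambda^2\sqrt q+\sqrt{\tau q_\tau\,\lambda\log N}\Big).$$

There are at most $C\lambda$ values of $\tau$. Moreover, $\tau q_\tau=\min\{q\tau,\sigma^2/\tau\}$ decays geometrically on both sides of its maximum $\sigma\sqrt q$. Hence $\sum_\tau\sqrt{\tau q_\tau}\le C\sigma^{1/2}q^{1/4}$, and the claim follows. $\blacksquare$

**Lemma 8** *Let $N$ be a multiple of $3$, let $I$ be the middle third of $\{1,\dots,N\}$, and let $s\in\mathcal S_N(p,\sigma)$.*

*(a) On $I$, $s$ agrees with a real function $f$ on $\mathbb Z_N$ with $\|\hat f\|_1\le\sigma\sqrt{3p}$.*

*(b) On $I$, $s=\rho f+e$, where $f\in\mathcal F_N(q,\sigma)$, $e$ is real and $\|\hat e\|_1\le\sigma$. Here $q\le Cp\ell^2$ and the function $\rho:I\to[0,4]$ depend only on $N$ and $p$.*

*Proof.* We use the filter of Ostrovskii (2024, Proposition 2.1). For $1\le a\le N$, all length-$a$ windows of $s$ satisfy the same recurrence, so they span a subspace of $\mathbb R^a$ of dimension at most $p$. Let $P$ be its orthogonal projector, and define the cyclic convolution
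$$(\Phi y)_k=\frac1a\sum_{i,j=1}^aP_{ij}\,y_{k-i+j}.$$
For $a\le k\le N-a+1$ and each $i$, the sum over $j$ applies row $i$ of $P$ to a window of $s$ and returns $s_k$. Hence $(\Phi s)_k=s_k$ for these $k$.

The Fourier multiplier of $\Phi$ is $\varphi(\omega)=a^{-1}\|P(e^{2\pi\mathrm i\omega j/N})_{j\le a}\|^2$. It is even, and
$$0\le\varphi\le1,\qquad\sum_\omega\varphi(\omega)=\frac{N\operatorname{tr}P}a\le\frac{Np}a .$$

(a) Take $a=N/3$ and $f=\Phi s$. Then $\|\hat f\|_1\le\|\varphi\|_2\|\hat s\|_2\le\sigma\sqrt{3p}$.

(b) Take $t=\lceil\log_2p\rceil+3$ and $a=\lceil N/(6t)\rceil$. Each application of $\Phi$ shortens the interval of agreement by $a-1$ at both ends. Since $t(a-1)<N/6$, one has $\Phi^ts=s$ on $I'=[N/6,5N/6]$.

Write $\Phi^ts=f_0+e$, where $f_0$ contains the frequencies with $\varphi>1/2$. There are at most $12tp$ of them, and
$$\|\hat e\|_1\le\sigma\Big(\sum_{\varphi\le1/2}\varphi^{2t}\Big)^{1/2}\le\sigma\big(12tp\,4^{-t}\big)^{1/2}\le\sigma .$$
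Thus $|f_0|\le2$ on $I'$. Also $\langle f_0^2\rangle\le\sigma^2$, so $|f_0|\le\sqrt{12tp}$ everywhere.

It remains to suppress $f_0$ outside $I'$. Let $D=\lceil4\log(12tp)\rceil$. Let $\chi(k)$ be the probability that a binomial variable with parameters $D$ and $\sin^2(\pi k/N)$ is at least $D/2$. Then $\chi$ takes values in $[0,1]$ and has at most $2D+1$ Fourier terms.

The squared sine is at least $3/4$ on $I$ and at most $1/4$ outside $I'$. By Hoeffding's inequality, $\chi\ge1/2$ on $I$, and $\chi\le e^{-D/8}\le(12tp)^{-1/2}$ outside $I'$. Take $f=\chi f_0/2$, $\rho=2/\chi$ and $q=12tp(2D+1)$. $\blacksquare$

**Lemma 9** *For $p,T\ge2$ and $0<\sigma\le1$,*
$$W(\mathcal S_T(p,\sigma))\le2+C\sqrt T\min\Big\{\sigma\log(2/\sigma)\sqrt{p\log T},\ \ \ell^4\sqrt p+\ell\,\sigma^{1/2}p^{1/4}\sqrt{\log T}\Big\}.$$

*Proof.* The times $1$ and $T$ contribute at most $2$. Consider a block $I$ with index $j$, and put $N=3|I|$. On the interval whose middle third is $I$, every $s\in\mathcal S_T(p,\sigma)$ restricts to a member of $\mathcal S_N(p,\sigma_I)$, where $\sigma_I=\min\{1,\sigma\sqrt{T/N}\}$.

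By Lemma 8(a), equation 5 and contraction, the width on $I$ is at most
$$C\min\{2^{j/2},\sigma\sqrt T\}\sqrt{p\log T}.$$
By Lemmas 8(b) and 7, equation 5 and contraction, it is also at most
$$C\ell^4\sqrt{pN}+C\ell p^{1/4}\sqrt{\sigma_IN\log T}\le C\ell^4\sqrt p\,2^{j/2}+C\ell p^{1/4}\sigma^{1/2}T^{1/4}2^{j/4}\sqrt{\log T}.$$
Sum either bound over the indices with $2^j\le T$. $\blacksquare$

## C Results related to the lower bound on the width

- Lemma 10 constructs well-separated sums of cosines.
- Lemma 11 interleaves them.

Sudakov's minoration for Bernoulli processes is used (Talagrand, 2014, Chapter 5). It states that if the members of a finite set $\mathcal A$ have entries bounded by $b$ in modulus and pairwise Euclidean distances at least $a$, then
$$W(\mathcal A)\ge c\min\{a\sqrt{\log|\mathcal A|},\ a^2/b\}.$$

**Lemma 10** *Let $h\ge1$, $Q\ge16$, $N=2hQ+1$ and $T'\ge\max\{N,h^2\log Q\}$. There is a set $\mathcal A\subset\mathbb R^{T'}$ of signed sums of $h$ cosines with $W(\mathcal A)\ge ch\sqrt{T'\log Q}$. Each member has mean square at most $h$ and peak at most $\min\{h,\sqrt{2h\log4N}\}$.*

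*Proof.* Split the frequencies $1,\dots,hQ$ into $h$ groups of size $Q$. A *word* selects one frequency from each group. Greedy selection gives at least $Q^h/(2^hQ^{h/2})\ge Q^{h/4}$ words that pairwise differ in at least $h/2$ groups.

For each word, form $\sum_\omega\pm\cos(2\pi\omega k/N)$. By Hoeffding's inequality and a union bound over one period, some choice of signs has peak at most $\sqrt{2h\log4N}$.

The cosines are orthogonal over a period, with squared norm $N/2$. Hence each mean square is at most $h$, and squared distances are at least $\lfloor T'/N\rfloor hN/2\ge hT'/4$. Apply the minoration with $b=h$. $\blacksquare$

**Lemma 11** *Let $2\le p\le T$ and $p^{-1/2}\le\sigma\le1$. Then $W(\mathcal S_T(p,\sigma))\ge c\,\ell^{-1/2}\mathcal R$, and*
$$W(\mathcal S_T(p,1))\ge c\big(\sqrt{pT}+p^{1/4}\sqrt{T\log T}\big).$$

*Proof.* The set $\mathcal S_T(p,\sigma)$ contains all $p$-periodic sequences with values $\pm\sigma$. By Khintchine's inequality, its width is at least $c\sigma\sqrt{pT}$. This proves both claims when $p>T^{1/8}$, since then $\log T\le8\log p$.

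Assume now that $p\le T^{1/8}$, and put $Q=\lceil\sqrt T\rceil\ge16$. Lemma 10 applies whenever $2h\le p$ and $T'\ge T^{7/8}$.

First take $h=\lfloor p/2\rfloor$ and $T'=T$, and scale $\mathcal A$ by $\min\{\sigma h^{-1/2},(2h\log4N)^{-1/2}\}$. The scaled set lies in $\mathcal S_T(p,\sigma)$, so
$$W(\mathcal S_T(p,\sigma))\ge c\min\big\{\sigma\sqrt{pT\log T},\ \sqrt{pT}\big\}.\tag{7}$$

Next take
$$h=\max\{1,\lfloor\sigma^{-2}/2\rfloor\},\qquad R=\big\lfloor\sqrt{p/(2h)}\big\rfloor .$$
Then $2h\le p$, $h\ge\sigma^{-2}/4$ and $R\ge c\sigma\sqrt p$. Each residue class modulo $R$ contains at least $\lfloor T/R\rfloor\ge T^{7/8}$ times. On each class, place an arbitrary member of the set from Lemma 10, scaled by $1/(2h)$. The interleaved sequence has peak at most $1$ and mean square at most $1/(4h)\le\sigma^2$.

If the monic polynomial $\phi_i(\zeta)$ of degree $2h$ annihilates the $i$th subsequence, then $\prod_{i=1}^R\phi_i(\zeta^R)$ annihilates the whole sequence. Its order is therefore at most $2hR^2\le p$. The choices on different classes are unconstrained by one another, so their widths add:
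$$W(\mathcal S_T(p,\sigma))\ge cR\sqrt{(T/R)\log T}\ge c\,\sigma^{1/2}p^{1/4}\sqrt{T\log T}.\tag{8}$$
Equations 7 and 8 prove both claims. $\blacksquare$
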